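# Learning from Pairwise Similarity with Instance-Dependent Noise and Few Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In nSU classification, a binary classifier is trained on noisy similar (nS) pairs and unlabeled (U) points. The error bound of Wu et al. (2022) for this problem requires a constant and known noise rate, a known class-prior different from $1/2$, and an unlabeled sample that grows with the complexity of the model. In this paper, we remove all three requirements. The noise may be an unknown function of both members of a pair, and the first member may be subject to an unknown selection bias. Suppose that the Bayes classifier is non-constant and lies in a class of VC dimension $d$. From $n_{\rm S}$ pairs and $n_{\rm U}$ unlabeled points, we attain excess risk $O(\sqrt{d/n_{\rm S}}+1/\sqrt{n_{\rm U}})$, up to the naming of the classes. The second term is free of $d$, because the pairs alone reduce the class to a short list. We also prove oracle inequalities for misspecified classes and fast rates under margin conditions. Under a hard margin, the number of unlabeled points needed depends on neither the dimension nor the target accuracy. Minimax lower bounds match the general rate up to constants and the fast rates up to a logarithm.

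**Keywords:** similarity learning, instance-dependent noise, minimax rate

## 1. Introduction

Class labels are hard to collect when they concern sensitive matters. Weakly supervised learning replaces them with information that people are more willing to give, such as the name of someone who shares their opinion. Bao et al. (2018) showed that such similar pairs, together with unlabeled points, suffice to train a classifier.

Some of the reported pairs are wrong. Wu et al. (2022) modeled this by replacing a fraction $\rho_{\rm d}$ of the similar pairs with random dissimilar pairs, and they derived an unbiased risk estimator. Let $\pi_\pm$ be the class-priors and $\pi_{\rm s}=\pi_+^2+\pi_-^2$. For a model with Rademacher complexity at most $C_{\mathcal F}/\sqrt n$, their Theorem 4 bounds the estimation error by a quantity of order

$$
\frac{C_{\mathcal F}}{\gamma\,|2\pi_+-1|}\Big(\frac1{\sqrt{n_{\rm S}}}+\frac1{\sqrt{n_{\rm U}}}\Big),
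\qquad \gamma=\frac{1-\rho_{\rm d}-\pi_{\rm s}}{2\pi_{\rm s}(1-\pi_{\rm s})}>0. \tag{1}
$$

The theorem takes $\pi_+$ and $\rho_{\rm d}$ as given. To obtain them, Wu et al. use mixture proportion estimation (MPE) under an irreducibility assumption.

However, as they note, this model ignores instance-dependence. Whether a person responds depends on who that person is, and whether an answer is wrong depends on both people in the pair. Once such effects are allowed, the data no longer determine the risk, so no unbiased risk estimator exists.

In this paper, we show that the Bayes classifier can still be learned, and from fewer unlabeled points than (1) asks for. Our contributions are these:

- We give an error bound under unknown pair-dependent noise that holds at every sample size and allows $\pi_+=1/2$. It uses neither MPE nor irreducibility, and its unlabeled term contains no model complexity (Theorem 3).
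- We sharpen it to an oracle inequality with explicit constants and to fast rates under margin conditions (Theorem 4).
- We prove matching lower bounds. In particular, some unlabeled data are necessary even when the law of the pairs is known exactly (Theorem 5).
- As a complement, we treat the original model with general Lipschitz losses. Under a non-degeneracy condition, the unlabeled term of (1) can be replaced by an exponentially small failure probability (Theorem 6).

Section 2 sets up the problem. Section 3 reduces it to finding a coarse classifier, which we call a witness, and Section 4 finds one. Section 5 states the error bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Setup and Related Work

This section fixes the notation, states the noise model, and compares it with earlier work.

### 2.1 Preliminaries

Let $(X,Y)\in\mathcal X\times\{\pm1\}$ have marginal $P$ and class-conditional laws $P_\pm$. Put $m(x)=\mathbb E[Y\mid X=x]$ and $dM=|m|\,dP$. Fix a Bayes classifier $h^*:\mathcal X\to\{\pm1\}$, so that $h^*m=|m|$. For $f:\mathcal X\to[-1,1]$, the risk and the excess risk are

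$$
R(f)=\tfrac12\mathbb E[1-Yf(X)],\qquad
\mathcal E(f)=R(f)-R(h^*)=\tfrac12\int|f-h^*|\,dM .
$$

For binary $f$, $R(f)$ is the misclassification probability. Real-valued $f$ cover symmetric losses such as the ramp and sigmoid losses. For a class $\mathcal F$, write $\mathcal E(\mathcal F)=\inf_{f\in\mathcal F}\mathcal E(f)$.

Similarity does not reveal the names of the classes. Following Bao et al. (2022), we therefore bound

$$\mathcal E_\pm(f)=\min\{\mathcal E(f),\mathcal E(-f)\}.$$

We use two classes, both closed under negation. The class $\mathcal G$ consists of binary classifiers and has VC dimension $d\ge1$. The class $\mathcal F$ consists of $[-1,1]$-valued functions and has Rademacher complexity at most $C_{\mathcal F}/\sqrt n$ under every distribution. One may take $\mathcal F=\mathcal G$, with $C_{\mathcal F}\le C\sqrt d$. Throughout, $C$ denotes universal constants and $\delta\in(0,1)$. As usual, we assume that suprema are measurable and that empirical optima are attained.

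### 2.2 Instance-Dependent Noise

We observe i.i.d. pairs from a law $Q$ on $\mathcal X^2$ and, independently, i.i.d. points from $P$. The data are split into two batches, each with $n_{\rm S}$ pairs and $n_{\rm U}$ points. The first marginal of $Q$ is denoted by $Q_1$.

**Assumption 1** *Noise model. The law $Q$ has a density with respect to $P\otimes P$ of the form*

$$r(x,x')=c(x)+\lambda(x,x')\,m(x)\,m(x'), \tag{2}$$

*where $c$ and $\lambda$ are measurable functions with $1/B\le c\le B$ and $0<\gamma\le\lambda\le\Lambda\gamma\le B$.*

The learner knows none of $c,\lambda,\gamma,\Lambda,B$. No smoothness or symmetry is imposed on $c$ or $\lambda$. Here are three special cases.

- *Constant noise.* The model of Wu et al. (2022) is (2) with constants satisfying $c+\lambda=(1-\rho_{\rm d})/\pi_{\rm s}$ and $c-\lambda=\rho_{\rm d}/(1-\pi_{\rm s})$. Then $\Lambda=1$, $B=2$, and $\gamma$ is as in (1).
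- *A biased survey.* Two people $(x,y)$ and $(x',y')$ are drawn independently. The first responds with probability $a(x)\ge a_0>0$ and misreports whether $y=y'$ with probability $\rho(x,x')\le\rho_0<1/2$. Pairs reported as similar are kept. Then $r\propto a(x)[1+(1-2\rho(x,x'))m(x)m(x')]$, and we may take $B=2/a_0$ and $\gamma=a_0(1-2\rho_0)/2$.
- *Deterministic labels.* If $|m|=1$, any bounded density is allowed that is at least $c(x)+\gamma$ on the class of $x$ and at most $c(x)-\gamma$ on the other class. The members of a similar pair may thus be dependent given their class.

**Assumption 2** *Non-degeneracy. For a known $\kappa>0$, we have $\min\{\pi_+,\pi_-\}-R(h^*)\ge\kappa$. Equivalently, $M(h^*=y)\ge\kappa$ for $y=\pm1$.*

This says that the Bayes classifier beats both constant classifiers. It holds for some $\kappa>0$ whenever $0<\pi_+<1$ and $P_+,P_-$ are mutually irreducible, which Wu et al. assume for MPE.

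For a positive function $u$ with $|um|\le1$, the substitution

$$m\mapsto um,\qquad \lambda(x,x')\mapsto\frac{\lambda(x,x')}{u(x)u(x')} \tag{3}$$

leaves $P$ and $Q$ unchanged. Hence neither the risk nor the class-prior is identifiable in general.

### 2.3 Related Work

Our work differs from earlier work in the noise model, in the quantity that is estimated, and in the use of unlabeled data.

First, existing guarantees concern clean or instance-independent similarity. Bao et al. (2018), Shimada et al. (2021) and Tate et al. (2026) rewrite the risk under the condition $\pi_+\ne1/2$. Dan et al. (2021) and Maheshwara and Manwani (2022) treat similar and dissimilar pairs with constant flip rates. Bao et al. (2022) allow balanced classes and prove an $n^{-1/4}$ bound from exact similarity labels of both kinds. We know of no earlier guarantee under (2).

Instance-dependent noise is well understood for ordinary labels (Massart and Nédélec, 2006; Menon et al., 2018), where the decision threshold is known. In (2) the threshold $c(x)$ is an unknown function. Kato et al. (2019) meet a single unknown threshold in positive-unlabeled learning and fix it with a known class-prior.

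Second, MPE and its extensions beyond irreducibility (Zhu et al., 2023; Hirose et al., 2026) estimate mixture weights, which are not identifiable here. We estimate a coarse classifier instead. Using it to label the other member of a pair is an idea from co-training (Blum and Mitchell, 1998), and our centered objective resembles the peer loss (Liu and Guo, 2020).

Third, (1) comes from uniform convergence over the whole model on the unlabeled sample. We use that sample only on a short list. The list rests on a noisy, multiplicative form of Buneman's (1971) observation that splits supported by all quartets cannot cross. Clustering with a list as output goes back to Balcan et al. (2008), and selection by pairwise tests is classical (Birgé, 2006).

## 3. Learning from nSU Data with a Witness

In this section, we show that a classifier of moderate accuracy turns the pairs into reweighted supervised data.

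### 3.1 Risk Expression with a Witness

**Theorem 1** *Let $g$ be a binary classifier and $\bar g=\mathbf 1\{g=1\}-P(g=1)$. Under Assumption 1, every bounded $f$ satisfies*

$$
\mathbb E_Q[f(X)\bar g(X')]=\mathbb E[w_g(X)\,Yf(X)],\qquad
w_g(x)=\int\lambda(x,x')m(x')\bar g(x')\,dP(x').
$$

*If Assumption 2 also holds and $\mathcal E(g)\le\kappa/(4\Lambda)$, then $w_0\le w_g\le(2\Lambda-1)w_0$ for some number $w_0\ge\gamma\kappa/2$.*

The proof is in Appendix B. We call $g$ a *witness* if $\mathcal E_\pm(g)\le\kappa/(4\Lambda)$.

### 3.2 Implementation

Given a candidate witness $\hat g$, the unlabeled data are needed for one number only. Let $\hat p$ be the fraction of second-batch unlabeled points with $\hat g=1$. Using the second-batch pairs $(x_i,x_i')$, define

$$
\hat f\in\arg\max_{f\in\mathcal F}\hat J(f),\qquad
\hat J(f)=\frac1{n_{\rm S}}\sum_{i=1}^{n_{\rm S}}f(x_i)\big(\mathbf 1\{\hat g(x_i')=1\}-\hat p\big). \tag{4}
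$$

This is cost-sensitive classification, in which $x_i$ receives the label $\hat g(x_i')$ and the weight $1-\hat p$ or $\hat p$.

## 4. Estimating the Witness

It remains to find a witness without knowing $c$, $\lambda$ or $\pi_+$. For binary $h,g$ and $i,j\in\{\pm1\}$, define the cells $A_{ij}=\{h=i,\ g=j\}$ and their masses $P_{ij}=P(A_{ij})$. For a nonnegative $2\times2$ matrix $N$, let $\varphi(N)=\det N/\sum_{ij}N_{ij}$, with $\varphi(0)=0$. We compare $h$ with $g$ through two statistics:

$$
D(h,g)=\varphi(N^{+})+\varphi(N^{-}),\qquad N^s_{ij}=Q(A_{i,si}\times A_{j,-sj}),
$$

$$
T(h,g)=\sum_{i,j}\Big[Q(A_{ij}\times A_{i,-j})\,P_{-i,j}-Q(A_{ij}\times A_{-i,j})\,P_{i,-j}\Big].
$$

Only $T$ involves $P$. Both statistics use the eight rectangles that partition

$$W(h,g)=\{(x,x'):h(x)h(x')\ne g(x)g(x')\}.$$

To describe their behavior, let $d\Gamma=\lambda\,d(M\otimes M)$ and put

$$
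\Delta(h,g)=\Gamma(W(h,g)),\qquad d_M(h,g)=\min\{M(h\ne g),M(h=g)\},
$$

$$
b(h)=\min_yP(h=y),\qquad
\beta(h,g)=\frac{\min\{P_{++},P_{--}\}\,\min\{P_{+-},P_{-+}\}}{P(h=g)\,P(h\ne g)},
$$

where $0/0=0$. Both $\Delta$ and $d_M$ are pseudometrics, and $d_M(h,h^*)=\mathcal E_\pm(h)$.

**Lemma 1** *The statistics $D$ and $T$, and their empirical versions, are antisymmetric. Under Assumptions 1 and 2, all binary $h,g$ satisfy*

$$D(h,g)\ge\frac{\beta(h,g)}{4B^2}\,\Delta(h,g)-2\Delta(h,h^*), \tag{5}$$

$$T(h,g)\ge\gamma\kappa\min\{b(h),b(g)\}\,d_M(h,g)-2\Delta(h,h^*). \tag{6}$$

The proof is in Appendix C.

By (6), $h^*$ beats every non-constant competitor at positive distance from it, so it is identifiable up to sign. By (5), the pairs alone refute a competitor unless $\beta$ is small. Moreover, $\beta$ is large when the minority sides of two classifiers have the same mass and overlap substantially. It therefore suffices to keep a few classifiers with little overlap for each value of that mass.

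In the algorithm, hats on $Q_1,D,T,b$ denote empirical versions computed from the first batch.

---

**Algorithm 1** nSU classification under instance-dependent noise.

**Input:** two batches of data, the classes $\mathcal G$ and $\mathcal F$, and $\kappa$.

**Stage 1. Build a list from the pairs.** Let $V(h)=\max_{g\in\mathcal G}\hat D(g,h)$. Start with a list $\mathcal L$ containing the constant classifier $+1$. For each $q=k/n_{\rm U}$ with $k=1,\dots,\lfloor n_{\rm U}/2\rfloor$:

1. Form the pool of all $h\in\mathcal G$ with $q\le\hat Q_1(h=1)<q+1/n_{\rm U}$ and $\hat Q_1(h=1)\le1/2$.
2. While the pool is nonempty, add to $\mathcal L$ a member $h$ that minimizes $V$ over the pool. Then delete from the pool every $g$ with $\hat Q_1(h=g=1)\ge q^2/2$, including $h$ itself.

**Stage 2. Select a witness.** Let $\mathcal L'=\{h\in\mathcal L:\hat b(h)\ge\kappa/2\}$ and choose

$$\hat g\in\arg\min_{h\in\mathcal L'}\max_{g\in\mathcal L'}\hat T(g,h).$$

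If $\mathcal L'$ is empty, choose any $\hat g\in\mathcal G$.

**Stage 3. Refine it.** Compute $\hat f$ by (4).

**Output:** $\hat g$ and $\hat f$.

---

From now on, $K$ denotes a quantity of the form $(B/\kappa)^C$, and

$$
\varepsilon=\Lambda\,\mathcal E(\mathcal G)+\frac1\gamma\sqrt{\frac{d+\log(2/\delta)}{n_{\rm S}}}+\frac1\gamma\sqrt{\frac{\log(2n_{\rm U}/\delta)}{n_{\rm U}}}. \tag{7}
$$

**Theorem 2** *The list satisfies $|\mathcal L|\le2n_{\rm U}^2$. Under Assumptions 1 and 2, if $\varepsilon\le1/K$, then with probability at least $1-\delta$ the list contains some $h_1$ with $\Delta(h_1,h^*)\le K\gamma\varepsilon$.*

The proof is in Appendix D. The list depends on the unlabeled sample only through its size.

## 5. Error Bound Analysis

In this section, we bound the excess risk of both outputs and show that the bounds are essentially optimal.

### 5.1 Upper Bounds

**Theorem 3** *Under Assumptions 1 and 2, for all $n_{\rm S},n_{\rm U}\ge1$, with probability at least $1-2\delta$,*

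$$\mathcal E_\pm(\hat g)\le K\varepsilon .$$

The proof is in Appendix D. Once this bound makes $\hat g$ a witness, Stage 3 removes both the logarithm and the factor $K$.

**Theorem 4** *Let Assumptions 1 and 2 hold, and suppose that $K\varepsilon\le\kappa/(4\Lambda)$, with $K$ from Theorem 3. Each of the following holds with probability at least $1-4\delta$.*

*(a) For every class $\mathcal F$ as in Section 2.1,*

$$
\mathcal E_\pm(\hat f)\le(2\Lambda-1)\,\mathcal E(\mathcal F)+\frac1{\gamma\kappa}\left[\frac{4C_{\mathcal F}+\sqrt{8\log(2/\delta)}}{\sqrt{n_{\rm S}}}+\frac{\sqrt{2\log(2/\delta)}}{\sqrt{n_{\rm U}}}\right]. \tag{8}
$$

*(b) Let $\mathcal F=\mathcal G\ni h^*$, and put*

$$
\epsilon_{\rm S}=\frac{d\log(2n_{\rm S})+\log(2/\delta)}{n_{\rm S}},\qquad
t_{\rm U}=\frac{12B}{\gamma\kappa}\sqrt{\frac{\log(2/\delta)}{n_{\rm U}}} .
$$

*Then, for all $t\ge t_{\rm U}$,*

$$\mathcal E_\pm(\hat f)\le t\,P(|m|<t)+\frac{CB\,\epsilon_{\rm S}}{\gamma^2\kappa^2\,t}. \tag{9}$$

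The proof is in Appendix E.

Compared with (1), the bound (8) has no $C_{\mathcal F}$ in the unlabeled term, and $\kappa$ takes the place of $|2\pi_+-1|$. The hypothesis asks $\mathcal G$ only for a fixed accuracy. The requirement it places on $n_{\rm U}$ does not involve $d$, $C_{\mathcal F}$ or $n_{\rm S}$.

For constant noise, the coefficient of $\mathcal E(\mathcal F)$ is one. In general, no learner with output in $\mathcal F$ can have a coefficient below $\sqrt\Lambda$. To see this, start from a constant $\lambda$ and two small atoms with equal mass and equal $m\ne0$. Let $f_i$ differ from $h^*$ only at atom $i$, and let $\mathcal F=\{\pm f_1,\pm f_2\}$. Apply (3) with $u=\Lambda^{-1/2}$ at one of the atoms and $u=1$ elsewhere. The two resulting problems have the same data law, but they rank $f_1$ and $f_2$ in opposite orders, by a factor $\sqrt\Lambda$.

Next, consider the margin condition of Tsybakov (2004):

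$$P(|m|<t)\le(t/t_0)^\alpha\quad\text{for all }t>0. \tag{10}$$

Put $\theta=\gamma\kappa t_0$. Choosing $t=\max\{t_{\rm U},\,t_0(\epsilon_{\rm S}/\theta^2)^{1/(2+\alpha)}\}$ in (9) gives

$$
\mathcal E_\pm(\hat f)\le C_{B,\alpha}\,t_0\left[\Big(\frac{\epsilon_{\rm S}}{\theta^2}\Big)^{\frac{1+\alpha}{2+\alpha}}+\Big(\frac{\log(2/\delta)}{\theta^2n_{\rm U}}\Big)^{\frac{1+\alpha}2}\right]. \tag{11}
$$

Under the hard margin $|m|\ge t_0$, the first term of (9) vanishes at $t=t_0$. As soon as $t_{\rm U}\le t_0$, the excess risk is then $O(d\log n_{\rm S}/n_{\rm S})$. At a given confidence, a fixed number of unlabeled points thus serves every dimension and every accuracy.

### 5.2 Lower Bounds

**Theorem 5** *Let $d\ge3$, $0<\gamma\le1/20$, $0<\kappa\le1/4$, $0<t_0\le4\kappa$ and $\alpha\ge0$. Consider the problems that satisfy $h^*\in\mathcal G$, condition (10), and Assumptions 1 and 2 with $B=2$ and $\Lambda=15$. For every learner given $n_{\rm S}$ pairs and $n_{\rm U}$ points, there is such a problem on which its output $f$ satisfies*

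$$
\mathcal E_\pm(f)\ge c_\alpha t_0\min\left\{1,\ \Big(\frac d{\theta^2n_{\rm S}}\Big)^{\frac{1+\alpha}{2+\alpha}}+\Big(\frac1{\theta^2n_{\rm U}}\Big)^{\frac{1+\alpha}2}\right\}
$$

*with probability at least $1/11$. Here $c_\alpha>0$ depends only on $\alpha$.*

*Moreover, there are two problems with deterministic labels, $\kappa=1/4$ and the same $Q$, on one of which $\mathcal E_\pm(f)\ge1/8$ with probability at least $\frac14\exp(-20\gamma^2n_{\rm U})$.*

The proof is in Appendix F.

Condition (10) is vacuous for $\alpha=0$. Hence, at a fixed high confidence and in the range of Theorem 4, the minimax excess risk is of exact order

$$\frac1{\gamma\kappa}\Big(\sqrt{\frac d{n_{\rm S}}}+\frac1{\sqrt{n_{\rm U}}}\Big).$$

The bound (11) is optimal apart from $\log n_{\rm S}$. For fixed $\kappa$, Theorem 3 is optimal at all sample sizes apart from $\sqrt{\log n_{\rm U}}$.

### 5.3 Constant Noise and General Losses

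By (3), a general surrogate risk is not identifiable under Assumption 1. It is identifiable in the setting of Wu et al. (2022), and there too the unlabeled term can be improved. Let $\ell$ be $L$-Lipschitz in its first argument, and put $R_\ell(f)=\mathbb E\,\ell(f(X),Y)$. Suppose that the functions in $\Phi=\{\ell(f(\cdot),y):f\in\mathcal F,\ y=\pm1\}$ take values in $[0,1]$.

**Theorem 6** *Assume constant noise, with known $\pi_+\ne1/2$ and known $\rho_{\rm d}<1-\pi_{\rm s}$. Suppose that $\omega=\sup_{\phi\in\Phi}|\int\phi\,d(P_+-P_-)|$ is positive. There is an estimator $\tilde f\in\mathcal F$ such that, with probability at least $1-\delta-2\exp(-n_{\rm U}/K')$,*

$$R_\ell(\tilde f)-\inf_{f\in\mathcal F}R_\ell(f)\le K'\,\frac{LC_{\mathcal F}+\sqrt{\log(2/\delta)}}{\sqrt{n_{\rm S}}},$$

*where $K'$ depends only on $\pi_+$, $\rho_{\rm d}$ and $\omega$.*

The proof is in Appendix G. It needs neither Assumption 2 nor any approximation condition. It uses the familiar rank-one covariance of conditionally independent observations (Parisi et al., 2014; see also Vandermeulen and Scott, 2019).

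## 6. Conclusion

We showed that nSU classification is possible under unknown pair-dependent noise, with unknown and possibly balanced class-priors. We determined its minimax rate, in which the model complexity multiplies only the term for the pairs.

The results have limitations. Under pair-dependent noise, they need a lower bound $\kappa$ and a class that approximates the Bayes classifier. They are statistical: Stage 1 is not claimed to run in polynomial time, and we report no experiments. The logarithmic gaps noted in Section 5.2 and the multi-class case remain open.

## Appendix A. Standard Tools and Basic Estimates

Let $\hat\mu$ be the empirical law of $n$ i.i.d. draws from $\mu$. Each of the following holds with probability at least $1-\delta$ (Boucheron et al., 2005; Mohri et al., 2018).

**(F1)** For a family of sets of VC dimension at most $v$, we have $\sup_A|\hat\mu(A)-\mu(A)|\le C\sqrt{(v+\log(2/\delta))/n}$.

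**(F2)** Every $A$ in such a family satisfies $|\hat\mu(A)-\mu(A)|\le C(\sqrt{\mu(A)\epsilon}+\epsilon)$, where $\epsilon=(v\log(2n)+\log(2/\delta))/n$.

**(F3)** For a $[-1,1]$-valued class with Rademacher complexity $\mathfrak R_n$, we have $\sup_f|\int f\,d(\hat\mu-\mu)|\le2\mathfrak R_n+\sqrt{2\log(2/\delta)/n}$.

We also use the contraction lemma. Composition with $L$-Lipschitz maps, which may vary with the sample point, multiplies $\mathfrak R_n$ by at most $L$.

Let $\mathcal A$ be the family of rectangles whose sides are either $\mathcal X$ or cells of two members of $\mathcal G$. Each rectangle is an intersection of at most four sets taken from families of VC dimension $d$. Hence $\mathcal A$ has VC dimension at most $Cd$.

Since $2\kappa\le M(\mathcal X)\le1$, we have

$$\kappa\,d_M(h,g)\le M(h=g)\,M(h\ne g)\le d_M(h,g). \tag{12}$$

The set $W(h,g)$ is the union of $\{h=g\}\times\{h\ne g\}$ and its transpose. Together with (12), this gives the first estimate below:

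$$
2\gamma\kappa\,d_M\le\Delta\le2\Lambda\gamma\,d_M,\qquad
b(h)\ge\kappa-\mathcal E_\pm(h),\qquad
\frac\kappa B\le\frac{dQ_1}{dP}\le2B. \tag{13}
$$

The second follows from $P(h=y)\ge M(h=h^*=y)\ge\kappa-\mathcal E(h)$, applied to $h$ and $-h$. For the third, note that $0\le r\le2B$ and that $r(x,x')\ge1/B$ whenever $h^*(x')=h^*(x)$. For each $x$, the latter event has $P$-probability at least $\kappa$.

## Appendix B. Proof of Theorem 1

Integrate $f(x)\bar g(x')$ against (2). The term containing $c(x)$ vanishes because $\int\bar g\,dP=0$. The other term equals $\int fw_gm\,dP$, which proves the identity.

Let $p=P(g=1)$, and let $I_+$ and $I_-$ be the $P$-integrals of the positive and negative parts of $m\bar g$. Then

$$I_+=(1-p)M(g=h^*=1)+pM(g=h^*=-1)\ge\kappa-\mathcal E(g)\ge\tfrac34\kappa,$$

and $I_-\le\mathcal E(g)\le I_+/(3\Lambda)$. Put $w_0=\gamma(I_+-\Lambda I_-)$. Then $w_g\ge w_0\ge\frac23\gamma I_+\ge\gamma\kappa/2$. In the other direction,

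$$w_g\le\gamma(\Lambda I_+-I_-)=w_0+\gamma(\Lambda-1)(I_++I_-)\le w_0+2(\Lambda-1)w_0. \qquad\blacksquare$$

## Appendix C. Proof of Lemma 1

Exchanging $h$ and $g$ swaps the columns of $N^+$, the rows of $N^-$, and the positive and negative terms of $T$. This proves antisymmetry for arbitrary measures in place of $Q$ and $P$.

We next show that $\varphi$ is 1-Lipschitz for the entrywise $\ell_1$ norm. For $N\ne0$,

$$\frac{\partial\varphi}{\partial N_{++}}=\frac{(N_{--}+N_{+-})(N_{--}+N_{-+})}{(\sum_{ij}N_{ij})^2}\in[0,1].$$

By symmetry, the other partial derivatives are also at most 1 in absolute value. Since $\varphi$ is continuous at $0$, the claim follows.

Write $dP_c=c\,dP$ and $(h\otimes h)(x,x')=h(x)h(x')$. Then (2) reads $Q=P_c\otimes P+(h^*\otimes h^*)\Gamma$.

**Proof of (5).** Let $\Gamma_0$ be the restriction of $\Gamma$ to the complement of $W(h,h^*)$, and put

$$Q_0=P_c\otimes P+(h\otimes h)\Gamma_0 .$$

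The density of $Q_0$ equals $c$ on $W(h,h^*)$ and $r$ elsewhere, so it lies in $[0,2B]$. The measure $|Q-Q_0|$ has total mass $\Delta(h,h^*)$. Since the eight rectangles are disjoint, replacing $Q$ by $Q_0$ changes $D(h,g)$ by at most $\Delta(h,h^*)$.

Fix $s$, and let $N$ be the matrix $N^s$ computed from $Q_0$. Its entries are

$$N_{ij}=\mu_i\nu_j+ij\,G_{ij}\ge0,$$

where $\mu_i=P_c(A_{i,si})$, $\nu_j=P(A_{j,-sj})$ and $G_{ij}=\Gamma_0(A_{i,si}\times A_{j,-sj})$. Using $N_{--}\ge\mu_-\nu_-$ and $N_{-+}\le\mu_-\nu_+$, we get

$$\det N\ge N_{++}\mu_-\nu_--N_{+-}\mu_-\nu_+=\mu_-(\nu_-G_{++}+\nu_+G_{+-}).$$

In the same way, $\det N\ge\mu_+(\nu_+G_{--}+\nu_-G_{-+})$. Averaging the two bounds gives

$$\det N\ge\tfrac12\,(\min_i\mu_i)(\min_j\nu_j)\sum_{ij}G_{ij}.$$

Now $P_c\ge P/B$ and $\sum_{ij}N_{ij}\le2B\,P(h=g)P(h\ne g)$. Therefore

$$\varphi(N)\ge\frac{\beta(h,g)}{4B^2}\sum_{ij}G_{ij}.$$

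Over both values of $s$, the numbers $G_{ij}$ add up to $\Gamma_0(W(h,g))\ge\Delta(h,g)-\Delta(h,h^*)$. Since $\beta/(4B^2)\le1$, (5) follows.

**Proof of (6).** The statistic $T(h,g)$ is the $Q$-integral of a function bounded by 1. The integral of this function against $P_c\otimes P$ is zero, term by term. Replacing $(h^*\otimes h^*)\Gamma$ by $(h\otimes h)\Gamma$ changes the integral by at most $2\Delta(h,h^*)$. Hence

$$
\begin{aligned}
T(h,g)+2\Delta(h,h^*)&\ge\sum_{ij}\big[\Gamma(A_{ij}\times A_{i,-j})P_{-i,j}+\Gamma(A_{ij}\times A_{-i,j})P_{i,-j}\big]\\
&\ge\gamma\sum_iM(A_{i+})M(A_{i-})P(h=-i)+\gamma\sum_jM(A_{+j})M(A_{-j})P(g=-j)\\
&\ge\gamma\min\{b(h),b(g)\}\,M(h=g)\,M(h\ne g).
\end{aligned}
$$

Applying (12) completes the proof. $\blacksquare$

## Appendix D. Proofs of Theorems 2 and 3

Write $x\lesssim y$ for $x\le(B/\kappa)^Cy$. Since $B/\kappa\ge2$, this notation absorbs universal constants. Both proofs take $\varepsilon$ smaller than a sufficiently high power of $\kappa/B$. This is the hypothesis of Theorem 2, and Theorem 3 is trivial otherwise. As $\gamma\le B$, the product $\gamma\varepsilon$ is then also as small as needed.

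**Proof of Theorem 2.**

*Size of the list.* We use the argument of Corrádi's lemma (Jukna, 2011). Suppose that $J$ classifiers have been picked from the pool for $q$. Let $U(x)$ count how many of them equal $1$ at $x$, and let $S=\int U\,d\hat Q_1\ge Jq$. Any two of them overlap in mass less than $q^2/2$, so

$$S^2\le\int U^2\,d\hat Q_1\le S+J^2q^2/2\le S+S^2/2 .$$

Thus $S\le2$ and $J\le2/q\le2n_{\rm U}$. There are at most $n_{\rm U}/2$ pools, so $|\mathcal L|\le n_{\rm U}^2+1$.

*A good classifier enters a pool.* Let $e=\sup_{A\in\mathcal A}|\hat Q(A)-Q(A)|$ and $e'=2e+1/n_{\rm U}$. By (F1) and (7), with probability at least $1-\delta$ we have $e'\le C\gamma\varepsilon$. We work on this event. The Lipschitz property of $\varphi$ gives $|\hat D-D|\le8e$ on $\mathcal G^2$.

Choose $h_0\in\mathcal G$ with $\mathcal E_\pm(h_0)\le\varepsilon/\Lambda$, and fix its sign so that $\hat Q_1(h_0=1)\le1/2$. By (13),

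$$\Delta(h_0,h^*)\le2\gamma\varepsilon,\qquad b(h_0)\ge\kappa/2,\qquad Q_1(h_0=1)\ge\kappa^2/(2B).$$

So $h_0$ belongs to a pool with $q\ge\kappa^2/(2B)-e'\ge\kappa^2/(4B)$.

Let $h_1\in\mathcal L$ be the pick that deletes $h_0$ from this pool. Then $V(h_1)\le V(h_0)$. By (5) and antisymmetry, $V(h_0)\le4\gamma\varepsilon+8e$. Hence

$$D(h_0,h_1)\le V(h_1)+8e\le4\gamma\varepsilon+16e.$$

A second application of (5) gives

$$\beta(h_0,h_1)\,\Delta(h_0,h_1)\lesssim\gamma\varepsilon. \tag{14}$$

*The four cells.* Let $A_{ij}$ be the cells of $(h_0,h_1)$. The deletion rule gives $\hat Q_1(A_{++})\ge q^2/2$. Both positive sides have empirical mass at most $1/2$, so $\hat Q_1(A_{--})\ge\hat Q_1(A_{++})$. By (13),

$$\min\{P_{++},P_{--}\}\ge\frac{q^2/2-e}{2B}\gtrsim1 .$$

The two classifiers come from the same pool, so $|Q_1(A_{+-})-Q_1(A_{-+})|\le e'$. There are now two cases.

- If $Q_1(h_0\ne h_1)\le2e'$, then (13) gives $\Delta(h_0,h_1)\le2B\,P(h_0\ne h_1)\lesssim\gamma\varepsilon$.
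- Otherwise, each of $A_{+-}$ and $A_{-+}$ carries at least a quarter of $Q_1(h_0\ne h_1)$. By (13), $\min\{P_{+-},P_{-+}\}\ge\frac\kappa{8B^2}P(h_0\ne h_1)$. Thus $\beta(h_0,h_1)\gtrsim1$, and (14) gives $\Delta(h_0,h_1)\lesssim\gamma\varepsilon$.

In both cases, the triangle inequality yields $\Delta(h_1,h^*)\lesssim\gamma\varepsilon$. $\blacksquare$

**Proof of Theorem 3.** We stay on the event above. Let $\xi$ be the largest value of $|\hat P(A)-P(A)|$ over the cells $A$ of two, possibly equal, members of $\mathcal L$. There are at most $16n_{\rm U}^4$ such cells, and they are independent of the unlabeled points. By Hoeffding's inequality and a union bound, $\xi\le C\gamma\varepsilon\le\kappa/4$ with probability at least $1-\delta$.

By (13), $\mathcal E_\pm(h_1)\lesssim\varepsilon$, and so $b(h_1)\ge3\kappa/4$. Hence $h_1\in\mathcal L'$. Every $h\in\mathcal L'$ lies in $\mathcal G$ and satisfies $b(h)\ge\kappa/4$. On $\mathcal L'\times\mathcal L'$ we have $|\hat T-T|\le8e+\xi$.

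The choice of $\hat g$, antisymmetry and (6) give

$$\hat T(h_1,\hat g)\le\max_{g\in\mathcal L'}\hat T(g,h_1)\le2\Delta(h_1,h^*)+8e+\xi .$$

Applying (6) to the pair $(h_1,\hat g)$, we obtain

$$\tfrac14\gamma\kappa^2\,d_M(h_1,\hat g)\le4\Delta(h_1,h^*)+16e+2\xi\lesssim\gamma\varepsilon .$$

Therefore $\mathcal E_\pm(\hat g)\le\mathcal E_\pm(h_1)+d_M(h_1,\hat g)\lesssim\varepsilon$. $\blacksquare$

## Appendix E. Proof of Theorem 4

Condition on a first batch for which the conclusion of Theorem 3 holds. Renaming the classes changes none of $P$, $Q$, $\mathcal E_\pm$ and $\mathcal E(\mathcal F)$. We may therefore assume $\mathcal E(\hat g)\le\kappa/(4\Lambda)$.

Let $\zeta=\hat p-P(\hat g=1)$. By Hoeffding's inequality, $|\zeta|\le\sqrt{\log(2/\delta)/(2n_{\rm U})}$ with probability at least $1-\delta$. Condition also on such a value of $\hat p$. By Theorem 1, the mean $J$ of $\hat J$ satisfies

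$$J(h^*)-J(f)=\int|h^*-f|\,w_{\hat g}\,dM-\zeta\int(h^*-f)\,dQ_1 . \tag{15}$$

The first integral lies between $2w_0\mathcal E(f)$ and $2(2\Lambda-1)w_0\mathcal E(f)$.

**Part (a).** The multipliers of $f(x_i)$ in (4) are bounded by 1. By contraction and (F3), with probability at least $1-\delta$,

$$\sup_{\mathcal F}|\hat J-J|\le e_1:=\frac{2C_{\mathcal F}+\sqrt{2\log(2/\delta)}}{\sqrt{n_{\rm S}}}.$$

Then $J(f)-J(\hat f)\le2e_1$ for every $f\in\mathcal F$. Subtracting (15) for $f$ from (15) for $\hat f$ gives

$$2w_0\mathcal E(\hat f)\le2(2\Lambda-1)w_0\mathcal E(f)+2e_1+2|\zeta| .$$

Dividing by $2w_0\ge\gamma\kappa$ and taking the infimum over $f$ proves (8).

**Part (b).** The claim is trivial for $t>1$, so let $t_{\rm U}\le t\le1$. Put $S=\{\hat f\ne h^*\}$, so that $\mathcal E(\hat f)=M(S)$. By (15) and (13),

$$J(h^*)-J(\hat f)\ge\gamma\kappa M(S)-4B|\zeta|P(S)\ge\gamma\kappa\big[M(S)-\tfrac t4P(S)\big].$$

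For $h\in\mathcal G$, the summand of $\hat J(h^*)-\hat J(h)$ is a linear combination of the indicators of the four rectangles $\{h\ne h^*,\,h^*=y\}\times\{\hat g=y'\}$. The coefficients are bounded by 2. The rectangles belong to $\mathcal A$ and have $Q$-mass at most $2B\,P(h\ne h^*)$.

Since $\hat J(\hat f)\ge\hat J(h^*)$, (F2) gives, with probability at least $1-\delta$,

$$J(h^*)-J(\hat f)\le C\big(\sqrt{BP(S)\epsilon_{\rm S}}+\epsilon_{\rm S}\big)\le\frac{\gamma\kappa t}4P(S)+\frac{C'B\epsilon_{\rm S}}{\gamma\kappa t}.$$

The last step uses the arithmetic-geometric mean inequality and $\gamma\kappa t\le B$. Combining the two displays,

$$M(S)\le\frac t2P(S)+\frac{C'B\epsilon_{\rm S}}{\gamma^2\kappa^2t}.$$

Substituting $tP(S)\le M(S)+tP(|m|<t)$ and rearranging proves (9). $\blacksquare$

## Appendix F. Proof of Theorem 5

We use Le Cam's and Assouad's methods, with three standard facts (Tsybakov, 2009, Chapter 2). They are $\mathrm{KL}\le\chi^2$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$.

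**Common construction.** For $s\in(0,1]$ to be chosen, put

$$k=4\kappa,\qquad t=t_0s\le k,\qquad \eta=s^\alpha/4 .$$

Take points $u_+,u_-,v_1,\dots,v_J$ shattered by $\mathcal G$. For $\sigma\in\{\pm1\}^J$, set $m(u_\pm)=\pm k$ and $m(v_j)=\sigma_jt$. Each $v_j$ has mass $\eta/J$. The remaining mass is shared by $u_+$ and $u_-$, each of which will have mass at least $1/4$.

Assumption 2 then holds, and $\mathcal G$ contains a Bayes classifier. Condition (10) holds as well, because $P(|m|<t')$ is zero for $t'\le t$ and at most $\eta$ for $t<t'\le k$, while $k\ge t_0$.

Given the output $f$, let $\tau=\operatorname{sign}(f(u_+)-f(u_-))$ and $\hat\sigma_j=\operatorname{sign}(\tau f(v_j))$, with $\operatorname{sign}0=1$. The points $u_\pm$ alone give $\mathcal E(-\tau f)\ge\kappa\ge\eta t$. Each wrong $\hat\sigma_j$ contributes at least $\eta t/(2J)$ to $\mathcal E(\tau f)$. Hence

$$\mathcal E_\pm(f)\ge\frac{\eta t}2\cdot\frac{\#\{j:\hat\sigma_j\ne\sigma_j\}}J . \tag{16}$$

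**The unlabeled term.** Take $J=1$ and write $v=v_1$. Let $z(u_\pm)=\pm1$ and $z(v)=0$, and abbreviate $z=z(x)$ and $z'=z(x')$. Let $P^0$ give mass $(1-\eta)/2$ to each of $u_\pm$ and mass $\eta$ to $v$. With $\xi=2\gamma kt\le0.1$, define

$$dP^\sigma=(1-\sigma\xi z)\,dP^0,$$

$$dQ=Z^{-1}\big(1+8\gamma k^2zz'+2\gamma t^2\mathbf 1\{x=x'=v\}\big)\,d(P^0\otimes P^0),$$

where $Z=1+2\gamma t^2\eta^2\in[1,1.01]$. The law $Q$ does not depend on $\sigma$.

We check Assumption 1 with $c=1/Z$. The density $r_\sigma$ of $Q$ with respect to $P^\sigma\otimes P^\sigma$ satisfies

$$r_\sigma-\frac1Z=\frac{(8\gamma k^2-\xi^2)zz'+\sigma\xi(z+z')+2\gamma t^2\mathbf 1\{x=x'=v\}}{Z(1-\sigma\xi z)(1-\sigma\xi z')} .$$

Divide the numerator by $m(x)m(x')$. The result is $2\gamma$ if $x=v$ or $x'=v$. Otherwise it lies in $[3.8\gamma,12\gamma]$, because $\xi\le2\gamma k^2$ and $\xi^2\le0.2\gamma k^2$. The denominator lies in $[0.81,1.23]$. Thus $\gamma\le\lambda\le15\gamma$ for both values of $\sigma$.

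Only the unlabeled points carry information about $\sigma$. Each contributes a divergence of at most $4\xi^2/0.9\le20\gamma^2k^2t^2$. So for one value of $\sigma$,

$$\Pr(\hat\sigma\ne\sigma)\ge\tfrac14\exp(-20\gamma^2k^2t^2n_{\rm U})=\tfrac14\exp(-320\,\theta^2s^2n_{\rm U}).$$

Choose $s=\min\{1,(320\theta^2n_{\rm U})^{-1/2}\}$. By (16), $\mathcal E_\pm(f)\ge t_0s^{1+\alpha}/8$ with probability at least $1/11$.

Choosing instead $k=t=1$ and $\eta=1/4$ proves the last assertion of the theorem.

**The pair term.** Take $J=d-2\ge d/3$, and give $u_+$ and $u_-$ equal mass. Now $P$ does not depend on $\sigma$. Let $\lambda=\gamma$ and $c=1-\gamma(\int m\,dP)^2$. Then $r$ is a probability density with $r\ge0.9$, and Assumption 1 holds.

Let $m$ and $\tilde m$ correspond to sign vectors that differ in one coordinate, and put $H=m\otimes m-\tilde m\otimes\tilde m$. The two densities differ by $\gamma(H-\int H\,d(P\otimes P))$. In $L^2(P\otimes P)$,

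$$\|H\|_2\le2k\|m-\tilde m\|_2=4kt\sqrt{\eta/J}.$$

So each pair contributes a divergence of at most $18\gamma^2k^2t^2\eta/J=72\theta^2s^{2+\alpha}/J$.

Choose $s=\min\{1,(J/(144\theta^2n_{\rm S}))^{1/(2+\alpha)}\}$. Neighboring sample laws are then within total variation distance $1/2$. For uniformly random $\sigma$, the fraction in (16) therefore has mean at least $1/4$. As it is at most 1, it is at least $1/8$ with probability at least $1/7$. Hence for some $\sigma$, $\mathcal E_\pm(f)\ge t_0s^{1+\alpha}/64$ with probability at least $1/7$.

Taking whichever construction gives the larger bound proves the theorem. $\blacksquare$

## Appendix G. Proof of Theorem 6

Write $\mu\phi=\int\phi\,d\mu$ and $\nu=P_+-P_-$. Under constant noise,

$$Q=\sum_{y,y'}\pi_y\pi_{y'}(c+\lambda yy')\,P_y\otimes P_{y'},\qquad c=1-\lambda(2\pi_+-1)^2 .$$

Expanding this mixture gives

$$Q_1=P+a\nu,\qquad \operatorname{Cov}_Q(\phi(X),\psi(X'))=v\,(\nu\phi)(\nu\psi), \tag{17}$$

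with the known constants $a=2\lambda\pi_+\pi_-(2\pi_+-1)\ne0$ and $v=4c\lambda\pi_+^2\pi_-^2>0$. Consequently,

$$P_+=Q_1+(\pi_--a)\nu,\qquad P_-=Q_1-(\pi_++a)\nu. \tag{18}$$

Let $\hat\Sigma(\phi,\psi)$ be the empirical covariance over the pairs. Apply (F3) and contraction, handling products through $4st=(s+t)^2-(s-t)^2$. With probability at least $1-\delta$, all the quantities $\hat Q_1\phi$ and $\hat\Sigma(\phi,\psi)$ with $\phi,\psi\in\Phi$ are within

$$e=C\big(LC_{\mathcal F}+\sqrt{\log(2/\delta)}\big)/\sqrt{n_{\rm S}}$$

of their population values. We may assume $e\le\min\{v\omega^2,|a|\omega\}/4$. Otherwise the claimed bound exceeds 1 for a suitable $K'$.

Let $\psi$ maximize $\hat\Sigma(\psi,\psi)$ over $\Phi$. By (17), $\hat\Sigma(\psi,\psi)\ge\frac34v\omega^2$ and $|\nu\psi|\ge\omega/2$. Put

$$\tau=\operatorname{sign}\frac{\hat Q_1\psi-\hat P\psi}a,\qquad
\hat\nu\phi=\frac{\tau\,\hat\Sigma(\phi,\psi)}{\sqrt{v\,\hat\Sigma(\psi,\psi)}},$$

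with $\hat\nu=0$ if $\hat\Sigma(\psi,\psi)\le0$. The function $\psi$ is independent of the unlabeled points. By (17) and Hoeffding's inequality, $\tau=\operatorname{sign}(\nu\psi)$ except with probability at most $2\exp(-a^2\omega^2n_{\rm U}/8)$.

With the correct sign and exact covariances, the formula for $\hat\nu\phi$ returns $\nu\phi$. Both its empirical and its exact denominator are at least $v\omega/2$. Hence $\sup_{\phi\in\Phi}|\hat\nu\phi-\nu\phi|\le K''e$, where $K''$ depends only on $v$ and $\omega$.

Finally, insert $\hat Q_1$ and $\hat\nu$ into (18) and into

$$R_\ell(f)=\pi_+P_+\ell(f,1)+\pi_-P_-\ell(f,-1).$$

This estimates $R_\ell$ uniformly over $\mathcal F$ to within $C(1+K'')e$. Its minimizer $\tilde f$ exceeds the best risk in $\mathcal F$ by at most twice that amount. $\blacksquare$
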